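\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\sign}{\textup{sign}}
\newcommand{\maxcut}{\textup{maxcut}}
\newcommand{\tK}{\widetilde{K}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Bounds on Kendall's and Spearman's\\ Rank Correlations from Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kendall's $\tau$ and Spearman's $\rho$ are the standard rank-based measures of association. When entries of a paired sample are missing for unknown reasons, the data determine only a range of values for each coefficient. Efficient algorithms for the endpoints of this range are known for Spearman's footrule, but not for $\tau$ or $\rho$ when both variables are incomplete. In this paper, we settle the complexity of both problems, and the answers differ. The sharp bounds on $\tau$ can be computed in time $n^{2+o(1)}$ for every pattern of missing entries, and so can the sharp upper bound when both variables are right-censored. The sharp bounds on $\rho$ are NP-hard to compute.

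Our starting point is the method by which Narasimhan and Agarwal (2016) optimize over orderings for the partial AUC: an exchange argument restricts the search to sorted orderings, and the rows of an ordering matrix then become independent. Two incomplete variables give two interacting matrices. For $\tau$ the interaction is a minimum cut problem, whereas for $\rho$ it can encode a maximum cut. We also approximate the bounds on $\rho$ within $\epsilon$ in time $O(n\log n)+2^{\widetilde O(1/\sqrt\epsilon)}n$, and show that the power of $\epsilon$ is optimal under the Exponential Time Hypothesis. Finally, for missing data, the sample bounds converge to the sharp population bounds at rate $1/\sqrt n$.
\end{abstract}

\section{Introduction}
Rank correlations are used throughout statistics and machine learning to test independence, compare rankings and evaluate risk scores. In many applications, however, some of the values to be ranked are unavailable. A patient misses a measurement, a respondent skips a question, or a lifetime is known only to exceed the end of a study. Deleting or imputing such entries requires assumptions about why they are absent, and these usually cannot be checked. An alternative is to report the smallest and largest correlation over all ways of completing the data. These \emph{sharp bounds} tell us exactly which conclusions hold whatever the absent values are.

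The obstacle is that there are exponentially many completions. Zeng, Adams and Bodenham \cite{ZAB} overcame it for Spearman's footrule. They also showed by example that their rule for completing the data is not optimal for the two more widely used coefficients, Kendall's $\tau$ and Spearman's $\rho$, and they bound $\tau$ only indirectly, through the footrule. To our knowledge, neither a polynomial time algorithm nor a hardness result was known for either coefficient when both variables have arbitrary missing entries.

In this paper, we resolve both cases.
\begin{itemize}
\item Each sharp bound on $\tau$ is given by one minimum cut computation in a network with $O(n^2)$ arcs (Theorem~\ref{thm:kendall}). One variable may in addition be arbitrarily right-censored. For the upper bound, both may be.
\item The sharp bounds on $\rho$ are NP-hard to compute (Theorem~\ref{thm:hard}), although they take only $O(n\log n)$ time when one variable is complete.
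\item Approximating the bounds on $\rho$ within $\epsilon$ is possible with a time overhead of $2^{\widetilde O(1/\sqrt\epsilon)}$ (Theorem~\ref{thm:approx}). Under the Exponential Time Hypothesis (ETH), $1/\sqrt\epsilon$ cannot be replaced by a smaller power of $1/\epsilon$ (Theorem~\ref{thm:hard}).
\end{itemize}

The approach comes from a different problem. To train a structural SVM for the partial AUC, Narasimhan and Agarwal \cite{NA} maximize a rank-dependent objective over all interleavings of positive and negative instances. They show that one class can be kept sorted, after which every instance of the other class chooses its own position. For us, the two classes are the observed and unobserved entries of a variable. This immediately handles one incomplete variable. The new difficulty is that with two incomplete variables, the best positions on each axis depend on the positions chosen on the other.

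\subsection{Related Work}
Worst-case bounds are an established way of treating missing data \cite{HM}. For rank correlations, Papaioannou and Loukas \cite{PL} gave inequalities for the case in which whole pairs are missing. Alvo and Cabilio \cite{AC} average over completions instead of optimizing. The closest work is \cite{ZAB}, which treats the same missing data model as ours and computes the minimum and maximum footrule in time $O(n^2)$ and $O(n^3)$ respectively.

The smallest number of discordant pairs is also called the nearest neighbor Kendall distance between two partial orders. It is easy to compute for top-$k$ lists \cite{FKS} and for bucket orders, but NP-hard for a total order and a general partial order \cite{BGH}. These results do not decide the case of arbitrary missing or censored entries.

A recent preprint \cite{Cindex} derives sharp population bounds on the concordance index, a close relative of $\tau$, when event times are right-censored. That problem has a single incomplete variable, and we claim no novelty for $\tau$ in that case. Our contributions concern two incomplete variables.

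\subsection{Paper organization}
Section~\ref{sec:prelims} gives the setting and the technique that we borrow. Section~\ref{sec:candidates} explains why two natural approaches fail. We treat one incomplete variable in Section~\ref{sec:one}, and two incomplete variables in Section~\ref{sec:kendall} for $\tau$ and Section~\ref{sec:spearman} for $\rho$. Section~\ref{sec:gen} contains a generalization bound. Two longer proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries and Background}
\label{sec:prelims}
\subsection{Problem Setting}
A sample $S$ consists of $n\ge2$ items, each with an $x$-entry and a $y$-entry. An entry is either \emph{observed}, or \emph{right-censored}, in which case we know only that it exceeds a given bound. An entry with bound $-\infty$ is \emph{missing} and is written $*$. We say that $S$ is a \emph{sample with missing data} if it has no finite bounds.

As in \cite{ZAB}, observed values of the same variable are distinct. A \emph{completion} gives every unobserved entry a real value above its bound, without creating ties.

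\textbf{Rank correlations.} Let $r_i,s_i\in\{1,\ldots,n\}$ be the ranks of $x_i,y_i$ in a completion. Let $K$ be the number of discordant pairs, that is, pairs with $(x_i-x_j)(y_i-y_j)<0$, and let $\Phi=\sum_i r_is_i$. Then
\begin{equation}
\tau=1-\frac{4K}{n(n-1)},\qquad
\rho=1-\frac{6\sum_i(r_i-s_i)^2}{n^3-n}=\frac{12\,\Phi}{n^3-n}-\frac{3(n+1)}{n-1}.
\label{eqn:def}
\end{equation}

\textbf{Sharp bounds.} We write $\tau^+(S),\rho^+(S)$ for the maxima over completions, and $\tau^-(S),\rho^-(S)$ for the minima. If one variable has no finite bounds, negating it gives another sample in our model and changes the sign of both coefficients. We therefore concentrate on the maxima.

\textbf{Types of items.} Let $A$ be the set of items with both entries observed, $B$ those with only $y$ observed, $C$ those with only $x$ observed, and $E$ those with neither observed. The last type is easy to remove; compare \cite{PL,ZAB}.

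\begin{lemma}
\label{lem:E}
Deleting $E$ changes neither the minimum of $K$ nor the minimum of $\sum_i(r_i-s_i)^2$. An optimal completion of the remaining items extends to an optimal completion of $S$ by placing the items of $E$ last in both variables, in a common order.
\end{lemma}
\begin{proof}
The difference $r_i-s_i$ is the number of items discordant with $i$ that have smaller $x$, minus the number that have larger $x$. Since $\sum_ir_i^2=\sum_is_i^2$, this gives the identity of Durbin and Stuart \cite{DS}:
\[
\sum_i(r_i-s_i)^2=2\sum_i r_i(r_i-s_i)=2\sum_{\{i,j\}\text{ discordant}}|r_i-r_j|.
\]
Hence deleting items increases neither quantity. The stated extension respects all bounds and leaves both quantities unchanged.
\end{proof}

We assume $E=\emptyset$ until Section~\ref{sec:gen}. A set of items is \emph{sorted} in a completion if it contains no discordant pair.

\subsection{Background on Row-Wise Optimization over Orderings}
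An interleaving of two classes of instances can be recorded in a binary \emph{ordering matrix}, with a row for each instance of one class and a column for each instance of the other. Transitivity ties the entries together, so they cannot in general be optimized separately.

Narasimhan and Agarwal \cite{NA} show by an exchange argument that, for their partial AUC objective, the columns may be assumed to follow a known order. Each row is then a threshold vector, the feasible set is a product over rows, and each row can be optimized on its own. They note a similar observation for average precision in \cite{Yue}. We use the same two steps: first restrict the search space by exchanges, and then describe a solution by thresholds that can be chosen freely.

\section{Candidate Approaches for Bounding Rank Correlations}
\label{sec:candidates}
\subsection{Bounds through the Footrule}
The footrule $\sum_i|r_i-s_i|$ lies between $K$ and $2K$ \cite{DG}, so bounds on it yield bounds on $\tau$. However, this conversion loses a constant even when nothing is missing. For a large complete sample of independent variables the footrule is about $n^2/3$, which locates $\tau$ only in about $[-1/3,1/3]$.

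\subsection{Alternating Optimization}
One could instead optimize the $x$-entries and the $y$-entries in turn. This can stop far from the optimum. Take a sample with missing data in which $|B|=|C|=k$, $|A|=k-1$, and $A$ is sorted. Let $C$ precede $A$ in $x$, and let $A$ precede $B$ in $y$. Using the order $C,A,B$ in both variables gives $\tau=1$.

Now use the order $B,C,A$ in $x$ and $A,B,C$ in $y$, with each set sorted. Every item of $B$ is discordant with $k-1$ items of $A\cup C$. In any other position relative to $A\cup C$, it would be discordant with at least $k$. The same holds for items of $C$ relative to $A\cup B$. Thus each ranking is the unique best response to the other, yet $K=2k(k-1)$ and $\tau\to1/9$. The two variables must be optimized jointly.

\section{Row-Wise Approach for One Incomplete Variable}
\label{sec:one}
Consider a sample with missing data, and fix values for all the $y$-entries, so that the ranks $s_i$ are known. List $A\cup C$ as $z_1,\ldots,z_N$ in increasing order of $x$. The \emph{slot} of $b\in B$ is the number of these items to its left. Define
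\[
G_b(t)=\sum_{j=1}^t\psi(s_b-s_{z_j}),\qquad t=0,\ldots,N,
\]
where $\psi(a)=\sign(a)$ for $\tau$ and $\psi(a)=a$ for $\rho$.

\begin{theorem}
\label{thm:row}
With the $y$-entries fixed, a completion of the $x$-entries maximizes $\tau$ (respectively $\rho$) if and only if $B$ is sorted and the slot of every $b\in B$ maximizes $G_b$.
\end{theorem}
\begin{proof}
The sum $\sum_{(i,j):\,x_j<x_i}\psi(s_i-s_j)$ equals $\binom n2-2K$ in the first case, and $2\Phi$ plus a constant in the second. Pairs within $A\cup C$ contribute a constant to it. If $b$ is in slot $t$, its pairs with $A\cup C$ contribute $2G_b(t)-G_b(N)$. A pair within $B$ contributes at most $\psi(|s_b-s_{b'}|)$, with equality exactly when it is concordant.

It remains to show that all these terms can be maximized at once. Let $t_b$ be the largest maximizer of $G_b$, and suppose $s_b<s_{b'}$. Since $\psi$ is nondecreasing, so is $G_{b'}-G_b$. If $t_{b'}<t_b$, then
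\[
G_{b'}(t_b)-G_{b'}(t_{b'})\ \ge\ G_b(t_b)-G_b(t_{b'})\ \ge\ 0,
\]
contradicting the choice of $t_{b'}$. Hence $t_b\le t_{b'}$. Putting each $b$ in slot $t_b$, and ordering each slot by $y$, therefore makes $B$ sorted.
\end{proof}

\textbf{Time complexity.} For $\rho$, we have $G_b(t)=ts_b-\sum_{j\le t}s_{z_j}$, so we evaluate the upper envelope of $N+1$ lines at the points $s_b$. For $\tau$, we process $B$ in increasing order of $s_b$. Each summand changes sign at most once, and a balanced tree maintains the largest prefix sum. Both methods take $O(n\log n)$ time.

When both variables are incomplete, Theorem~\ref{thm:row} applies to each variable of an optimal completion with the other held fixed. In particular, both $B$ and $C$ are sorted in every optimal completion of a sample with missing data.

\section{Minimum Cut Approach for Kendall's $\tau$}
\label{sec:kendall}
We now allow arbitrary right-censoring in both variables. Finite bounds can prevent $B$ and $C$ from being sorted. We show that the discordances they force can nevertheless be charged to single rows of an ordering matrix.

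\subsection{Tight Surrogate for the Number of Discordant Pairs}
Call the observed $x$-values and the finite bounds on $x$ the \emph{$x$-landmarks}. List the distinct ones as $\xi_1<\cdots<\xi_N$, and set $\xi_0=-\infty$ and $\xi_{N+1}=\infty$. For each item $i$, let $\xi_{\lambda_i}$ be its observed value or its bound. In this section, slot $t$ is the interval $(\xi_t,\xi_{t+1})$. An item $b\in B$ may take any slot $u_b\ge\lambda_b$.

Define the $y$-landmarks, their indices $\mu_i$, and the slots $v_c\ge\mu_c$ for $c\in C$ in the same way. We record the slots in two ordering matrices, whose columns are indexed by the landmarks, including index $0$:
\[
\pi_{b,t}=\1(u_b<t),\qquad \sigma_{c,t}=\1(v_c\ge t).
\]
Thus $\pi_{b,t}=1$ when $b$ is left of the $t$-th $x$-landmark, and $\sigma_{c,t}=1$ when $c$ is above the $t$-th $y$-landmark. A pair of binary matrices arises in this way exactly when
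\begin{equation}
\pi_{b,t}\le\pi_{b,t+1},\qquad \pi_{b,\lambda_b}=0,\qquad
\sigma_{c,t+1}\le\sigma_{c,t},\qquad \sigma_{c,\mu_c}=1
\qquad\text{for all }b,c,t.
\label{eqn:feasible}
\end{equation}

Let $K_A$ be the number of discordant pairs within $A$. With $a$ ranging over $A$, $b,b'$ over $B$ and $c,c'$ over $C$, define
\begin{align}
\tK(\pi,\sigma)={}&K_A+\sum_{a,b}\big|\pi_{b,\lambda_a}-\1(y_b<y_a)\big|
+\sum_{a,c}\big|\sigma_{c,\mu_a}-\1(x_c>x_a)\big|
+\sum_{b,c}\big|\pi_{b,\lambda_c}-\sigma_{c,\mu_b}\big|\nonumber\\
&+\sum_{b,b':\,y_b<y_{b'}}\pi_{b',\lambda_b}
+\sum_{c,c':\,x_c<x_{c'}}\big(1-\sigma_{c',\mu_c}\big).
\label{eqn:surrogate}
\end{align}
No term involves two rows of the same matrix.

\begin{theorem}
\label{thm:tight}
The minimum of $K$ over completions equals the minimum of $\tK(\pi,\sigma)$ over binary matrices satisfying \eqref{eqn:feasible}.
\end{theorem}
\begin{proof}
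Take any completion and its matrices. The first line of \eqref{eqn:surrogate} counts exactly the discordant pairs that lie neither within $B$ nor within $C$. For instance, $b$ and $c$ are concordant exactly when the statements ``$b$ is left of $c$'' and ``$c$ is above $b$'' are both true or both false.

If $y_b<y_{b'}$ and $\pi_{b',\lambda_b}=1$, then $b'$ is left of the bound of $b$, so the pair is discordant. The last sum is analogous. Hence $\tK\le K$.

For the converse, choose among the minimizers of $\tK$ one that maximizes
\[
\Psi=\sum_b\mu_bu_b+\sum_c\lambda_cv_c.
\]
For fixed $\sigma$, the function $\tK$ is affine in the binary matrix $\pi$. The coefficient of $\pi_{b,t}$ is
\[
w_{b,t}=\sum_{a:\,\lambda_a=t}\big(1-2\cdot\1(y_b<y_a)\big)
+\sum_{c:\,\lambda_c=t}\big(1-2\sigma_{c,\mu_b}\big)
+\sum_{b''\in B:\,\lambda_{b''}=t}\1(y_{b''}<y_b).
\]
Every summand is nondecreasing in $y_b$; for the middle sum, this is because the rows of $\sigma$ are nonincreasing. So $y_b<y_{b'}$ implies $w_{b,t}\le w_{b',t}$ for all $t$.

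Suppose that $y_b<y_{b'}$ and $\lambda_b\le u_{b'}<u_b$. Exchanging the slots of $b$ and $b'$ respects both bounds. Since $\pi_{b',t}\ge\pi_{b,t}$ for all $t$, the exchange changes $\tK$ by
\[
\sum_t(w_{b,t}-w_{b',t})(\pi_{b',t}-\pi_{b,t})\ \le\ 0.
\]
It also strictly increases $\Psi$, which is a contradiction. Therefore, whenever $y_b<y_{b'}$, we have $u_{b'}<u_b$ if and only if $u_{b'}<\lambda_b$.

Now place the items of $B$ in their slots, ordering each slot by $y$. A pair with $y_b<y_{b'}$ is then discordant exactly when $\pi_{b',\lambda_b}=1$. Interchanging the two variables replaces $(\pi,\sigma)$ by $(1-\sigma,1-\pi)$ and preserves $\tK$ and $\Psi$, so the same argument applies to $C$. The resulting completion has $K=\tK$.
\end{proof}

\subsection{Minimum Cut Method for Optimizing $\tK$}
\begin{theorem}
\label{thm:kendall}
For every sample, $\tau^+(S)$ can be computed in deterministic time $n^{2+o(1)}$. If at least one variable has no finite bounds, the same holds for $\tau^-(S)$ and for the entire set of values that $\tau$ takes over completions. In particular, this covers every sample with missing data.
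\end{theorem}
\begin{proof}
We use the layered network for ordered labels of Ishikawa \cite{Ish}. Create a node for each entry of $\pi$ and $\sigma$. Add a source representing the constant $1$ and a sink representing the constant $0$, and identify the entries fixed in \eqref{eqn:feasible} with these. A cut gives value $1$ to the nodes on its source side.

For each inequality $z\le z'$ in \eqref{eqn:feasible}, add an arc from $z$ to $z'$ of capacity $n^2$. Apart from $K_A$, every term of \eqref{eqn:surrogate} has the form $|z-z'|$, where $z,z'$ are entries or constants. For each term, add unit arcs in both directions between $z$ and $z'$.

A cut that satisfies \eqref{eqn:feasible} has capacity $\tK-K_A<n^2$, and every other cut has capacity at least $n^2$. By Theorem~\ref{thm:tight}, the minimum cut therefore determines the minimum of $K$. The network has $O(n(|B|+|C|))$ arcs. A maximum flow in a network with $e$ arcs and polynomially bounded integer capacities can be found in deterministic time $e^{1+o(1)}$ \cite{flow}. This proves the first claim.

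To obtain $\tau^-(S)$, negate a variable that has no finite bounds. Finally, perturb two completions so that they share no imputed value, and pass from one to the other by moving one imputed value at a time. All bounds are respected along the way, and $K$ changes by one at each crossing. So $K$ takes every integer value between its extremes.
\end{proof}

\textbf{Application to testing.} Zeng et al.\ \cite{ZAB} propose rejecting independence only when every completion would be rejected. This preserves the level of the test under any mechanism of missingness, because the true data form one of the completions. Theorem~\ref{thm:kendall} carries out this rule exactly for Kendall's test.

\section{Hardness and Approximation for Spearman's $\rho$}
\label{sec:spearman}
We return to samples with missing data. Inserting an item on one axis shifts the ranks of all the items that it passes. These shifts enter $\Phi$ through products, and so they couple the two ordering matrices with terms of both signs.

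\subsection{Hardness of Computing $\rho^+$}
\begin{theorem}
\label{thm:reduction}
Let $\Gamma$ be a loopless multigraph with $m$ vertices and degrees at most $\Delta$, where $\Delta\ge1$. Put $k=4(\Delta+1)m^2$ and $n=11(3\Delta+4)mk$. In time polynomial in $m$ and $\Delta$, one can construct a sample $S$ of size $n$ with missing data, and a rational number $\rho_0$, such that
\[
\maxcut(\Gamma)\ \le\ \frac{n^3-n}{12k^3}\big(\rho^+(S)-\rho_0\big)\ \le\ \maxcut(\Gamma)+\frac14.
\]
\end{theorem}

The proof is in Appendix~\ref{app:reduction}. The idea is to give each vertex a strip on each axis. One group of items with missing $x$ must choose between the two ends of the $x$-strip, and one group with missing $y$ between the two ends of the $y$-strip. Theorem~\ref{thm:row} is used to exclude all other positions. The rank shifts make the two groups of a vertex prefer opposite ends. Fully observed items then reward agreement between the $x$-group of a vertex and the $y$-group of a neighbor, and hence reward cutting the edge.

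\begin{theorem}
\label{thm:hard}
Given a sample $S$ with missing data and a rational $q$, it is NP-complete to decide whether $\rho^+(S)\ge q$. Under ETH, for no $\delta\in(0,1/2)$ can $\rho^+(S)$ be approximated within additive error $\epsilon$, for all $\epsilon$, in time $2^{O(\epsilon^{-1/2+\delta})}n^{O(1)}$. The corresponding statements hold for $\rho^-(S)$.
\end{theorem}
\begin{proof}
The rankings of a completion form a certificate. Unweighted Max-Cut is NP-hard \cite{GJS}, so Theorem~\ref{thm:reduction} gives the first claim.

For the second, we use two known facts. Under ETH, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ \cite{IPZ}. Next, the quasi-linear PCP theorem \cite{BS,Dinur}, followed by the linear-size reductions to bounded-degree Max-Cut \cite{PY}, gives constants $\Delta$ and $\gamma>0$ with the following property. Such a formula can be mapped in polynomial time to an integer $t$ and a multigraph $\Gamma$ with $m\le N(\log N)^{O(1)}$ vertices and degrees at most $\Delta$. If the formula is satisfiable then $\maxcut(\Gamma)\ge t$, and otherwise $\maxcut(\Gamma)\le t-\gamma m$.

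We may assume $\gamma m\ge1/2$. Apply Theorem~\ref{thm:reduction}. Since $n/k=O(m)$, the two cases are separated in $\rho^+(S)$ by at least
\[
\frac{12k^3}{n^3}\Big(\gamma m-\frac14\Big)=\Omega(m^{-2}).
\]
An approximation with a suitable $\epsilon=\Theta(m^{-2})$ would thus decide the formula in time $2^{O(m^{1-2\delta})}N^{O(1)}=2^{o(N)}$. The statements for $\rho^-$ follow by negating $y$.
\end{proof}

\subsection{Approximation Scheme for $\rho^+$}
We next match this lower bound up to a logarithmic factor in the exponent $1/\sqrt\epsilon$. Guessing coarse information and then linearizing is a familiar method for dense problems \cite{AKK}. Here we guess on both axes, which makes the linearization error quadratic in the coarseness.

\begin{theorem}
\label{thm:approx}
For every sample with missing data and every $\epsilon\in(0,1)$, a completion with $\rho\ge\rho^+(S)-\epsilon$ can be found in deterministic time $O(n\log n)+2^{O(\epsilon^{-1/2}\log(2/\epsilon))}\,n$.
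\end{theorem}
\begin{proof}
Let $L=\lceil\sqrt{480/\epsilon}\,\rceil$ and $h=\lceil n/L^2\rceil$. If $h\ge2$, then $h\le2n/L^2$. By Theorem~\ref{thm:row}, an optimal $x$-ranking is a merge of two known lists: $A\cup C$ ordered by $x$, and $B$ ordered by $y$. We describe the construction for $x$, and use the same one for $y$.

\textbf{Restricted search space.} Cut each list into consecutive blocks of size $h$, except that the last may be smaller. There are $\ell\le L^2+2$ blocks in total. A \emph{block merge} is a merge that keeps every block contiguous.

Any merge can be turned into a block merge by ordering the blocks according to their first items. If $h=1$, nothing changes. Otherwise, two items change order only if the spans of their blocks overlap. There are at most $\ell$ overlapping pairs of blocks, since each block starts inside the span of at most one other block. Also,
\[
\Phi=\sum_is_i+\sum_{(i,j):\,x_j<x_i}s_i,
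\]
so each pair that changes order changes $\Phi$ by less than $n$. The loss is therefore at most $\ell h^2n\le6n^3/L^2$. Restricting both axes to block merges loses at most $12n^3/L^2$.

\textbf{Signatures.} Divide a block merge into at most $L$ consecutive \emph{windows} of $w=\lceil\ell/L\rceil\le L+1$ blocks each, except that the last may have fewer. Its \emph{signature} lists the number of $B$-blocks in each window. There are at most $(L+2)^L$ signatures.

A signature determines the items in each window, and hence the ranks that the window occupies. Two block merges with the same signature thus differ by at most $wh-1$ in the rank of any item. We have $wh-1\le3n/L$: for $h=1$ because $\ell=n$, and for $h\ge2$ because $wh\le2(L+1)n/L^2$.

\textbf{Linearization.} For each pair of signatures, one for each axis, fix block merges $r^0,s^0$ that have them. For all block merges $r,s$ with these signatures,
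\[
\langle r,s\rangle=\langle r,s^0\rangle+\langle r^0,s\rangle-\langle r^0,s^0\rangle+\langle r-r^0,s-s^0\rangle,
\]
and the last term is at most $9n^3/L^2$ in absolute value. Maximizing $\langle r,s^0\rangle$ and $\langle r^0,s\rangle$ separately therefore comes within $18n^3/L^2$ of the best value for these signatures. Each of the two linear problems separates over windows, and a window has at most $2^{L+1}$ arrangements.

We return the best completion found. After sorting, this takes time $O((L+2)^{2L}2^Ln)$. The total loss in $\Phi$ is at most $30n^3/L^2$. Since $n^3-n\ge3n^3/4$, the loss in $\rho$ is at most $480/L^2\le\epsilon$. Restoring any deleted items of $E$ can only reduce this loss, by Lemma~\ref{lem:E} and \eqref{eqn:def}.
\end{proof}

\section{Generalization Bound for the Sharp Bounds}
\label{sec:gen}
So far the sample has been fixed. Suppose now that its items are drawn independently from a distribution $\D$ on $(\R\cup\{*\})^2$, under which neither coordinate has an atom in $\R$. A \emph{population completion} is a joint distribution of a draw from $\D$ and a pair $(X,Y)\in\R^2$, such that $(X,Y)$ agrees with the observed entries and has continuous marginals.

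For a distribution $P$ on $\R^2$ and independent draws $(X_i,Y_i)$ from it, put
\begin{equation}
\tau(P)=4\Pr(X_1>X_2,\,Y_1>Y_2)-1,\qquad
\rho(P)=12\Pr(X_1>X_2,\,Y_1>Y_3)-3.
\label{eqn:pop}
\end{equation}
For continuous marginals these are the usual population coefficients. Let $\tau^\pm(\D)$ and $\rho^\pm(\D)$ be their suprema and infima over population completions.

\begin{theorem}
\label{thm:gen}
There is a universal constant $c_0$ such that, for every such $\D$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim\D^n$,
\[
\big|\kappa(S)-\kappa(\D)\big|\ \le\ c_0\sqrt{\frac{1+\ln(1/\delta)}{n}}
\qquad\text{for all }\kappa\in\{\tau^+,\tau^-,\rho^+,\rho^-\}.
\]
\end{theorem}

An optimal completion chooses up to $2n$ values after seeing the sample, so one might expect it to overfit. Sortedness prevents this. It reduces the analysis to uniform convergence over threshold sets, much as in the generalization bound of \cite{NA}. The proof is in Appendix~\ref{app:gen}.

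\section{Conclusion and Open Questions}
We have determined the complexity of the sharp bounds on the two standard rank correlations under arbitrary missingness. Both problems separate over rows when one variable is complete. When both variables are incomplete, the bounds on Kendall's $\tau$ reduce to minimum cut. The bounds on Spearman's $\rho$ are NP-hard, and under ETH the cost of approximating them is exponential in $\epsilon^{-1/2+o(1)}$.

Three questions remain. First, we do not know the complexity of $\tau^-$ when both variables have finite censoring bounds. Negating one variable then reverses its direction of censoring, and Lemma~\ref{lem:E} no longer applies. Second, our model excludes ties, and the tie-corrected coefficients would need a separate treatment. Third, the network in Theorem~\ref{thm:kendall} is highly structured, and a subquadratic algorithm may be possible.

\appendix
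\section{Proofs}
\label{app:proofs}
\subsection{Proof of Theorem \ref{thm:reduction}}
\label{app:reduction}
Let the vertices of $\Gamma$ be $1,\ldots,m$. Let $M$ be its adjacency matrix, with the diagonal entries set to $M_{gg}=\Delta-\deg(g)$. Then $M$ is symmetric and nonnegative with row sums $\Delta$, so its spectral norm is at most $\Delta$. Put
\[
f=(\Delta+1)k,\qquad W=3f,\qquad V=W+k,\qquad H=mV.
\]
Note that $n=11H$, $V\ge7k$ and $mf<H/3$.

\textbf{Layout of the axes.} All observed values will be integers in $[-4H+1,\,7H]$. We subtract $4H$ from every rank, so that the ranks run over this same range. This changes $\Phi$ by a known constant and does not affect the functions $G_b$.

Call $[1,H]$ the \emph{core}. On each axis, \emph{strip} $g$ consists of the $W$ integers from $(g-1)V+k/2+1$ to $gV-k/2$. Its three consecutive thirds are its \emph{head}, \emph{middle} and \emph{tail}, each of size $f$.

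Let $J_g$ be the first $k$ integers of the middle, and let $\nu_g$ be their mean. Then $\nu_h-\nu_g=(h-g)V$. Partition the remaining $\Delta k$ integers of the middle into sets $N_{gh}$ of size $kM_{gh}$, for $h=1,\ldots,m$.

\textbf{The sample.} Each item receives \emph{reference ranks} $(r^0,s^0)$. For an observed entry, the reference rank is its value. There are four kinds of items.
\begin{enumerate}
\item \emph{Incomplete items.} Let $B_g=\{(*,y):y\in J_g\}$ and $C_g=\{(x,*):x\in J_g\}$. For $i=1,\ldots,k$, the missing entry of the $i$-th smallest item in either set has reference rank $(g-1)V+W/2+i$.

\item \emph{Edge items.} For every ordered pair $(g,h)$, including $g=h$, and every $i\le kM_{gh}$, add an item whose $x$ is the $i$-th element of $N_{gh}$ and whose $y$ is the $i$-th element of $N_{hg}$.

\item \emph{Balancing items.} So far, exactly $f$ items have $x$ in the middle of strip $g$, and each has $s^0\in[1,H]$. Let $T_g$ be $W\nu_g$ minus the sum of these $f$ reference ranks, and let $d_g=\lfloor T_g/(fm)\rfloor$. Since $-fH\le T_g\le3fH$ and $m$ divides $H$, we have $-H\le md_g\le3H$. For $i=0,\ldots,f-1$, add the two items
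\begin{align*}
&\big(\text{$(i+1)$-th element of the head of strip $g$},\ \ 3H+mi+g+md_g\big),\\
&\big(\text{$(i+1)$-th element of the tail of strip $g$},\ \ -3H-mi-g\big).
\end{align*}
Their $y$-values lie in $[2H+1,7H]$ and $[-4H+1,-3H-1]$ respectively. They are distinct, as one sees by considering residues modulo $m$. Also add the mirror image $(y,x)$ of each of these items.

\item \emph{Padding items.} Add $(z,z)$ for every integer $z\in[-4H+1,7H]$ outside the core that is still unused. This includes all integers in $[-H+1,0]$ and in $[H+1,2H]$.
\end{enumerate}

On each axis, every integer of the range that lies in a strip or outside the core is observed exactly once, and $mk$ entries are missing. So there are $10H+mW+mk=n$ items. The sample and its reference ranks are symmetric in $x$ and $y$. The choice of $d_g$ gives
\begin{equation}
\theta_g:=\sum_{i:\,x_i\text{ observed in strip }g}(s_i^0-\nu_g)=fmd_g-T_g,\qquad |\theta_g|<fm.
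\label{eqn:theta}
\end{equation}

For $j=0,\ldots,m$, let \emph{boundary} $j$ be the slot between strips $j$ and $j+1$. Here boundary $0$ is the slot immediately before strip $1$, and boundary $m$ is the slot immediately after strip $m$. Call a completion \emph{local} if $B$ and $C$ are sorted and, for every $g$, each missing entry of $B_g\cup C_g$ is at boundary $g-1$ or $g$.

\begin{lemma}
\label{lem:local}
Every completion that maximizes $\Phi$ is local.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:row}, $B$ and $C$ are sorted, and the slot of each $b\in B$ maximizes $G_b$. Moving $b$ rightwards across an item $z$ with observed $x$ changes $G_b$ by $s_b-s_z$. We prove each of the following steps for $B$; by symmetry it then holds for $C$.

\emph{Step 1: imputed values lie in $(0,H+1)$.} Suppose that $b$ is left of an observed value $x\le0$. Move it to boundary $0$. The padding items that it crosses have distinct $y$-ranks below $s_b$, so each increases $G_b$.

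If $b$ also crosses a balancing item, then it crosses at least $H$ padding items, and these contribute at least $H^2/2$. It crosses at most $mf<H/3$ balancing items. Each has an observed $y$ in the core, as does $b$, and at most $mW+mk=H$ items can have $y$ in the core. So each contributes more than $-H$.

In either case $G_b$ strictly increases, which is a contradiction. If $b$ is right of an observed value $x\ge H+1$, we move it to boundary $m$ and argue in the same way. It follows that every observed entry outside the core has rank equal to its value, and that all other ranks lie in $[1,H]$.

\emph{Step 2: imputed values lie at boundaries.} By Step 1, the increments $s_b-s_z$ are less than $-H$ in the head of a strip, less than $H$ in absolute value in its middle, and positive in its tail. Thus a nonempty prefix of the strip that ends in the head or middle has a negative sum. A nonempty suffix contained in the tail has a positive sum. Every slot inside a strip is therefore strictly worse than one of the two adjacent boundaries.

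\emph{Step 3: the boundary is $g-1$ or $g$.} Say that an item of $B_g\cup C_g$ at boundary $j$ has displacement $|j-g+\frac12|$. Let $D\in\{\frac12,\frac32,\ldots\}$ be the largest displacement. We must show that $D=\frac12$.

Since $C$ is sorted, the $i$-th item of $C_g$ has $y$-rank $jW+(g-1)k+i$ when it is at boundary $j$. For this item,
\begin{equation}
s-s^0=(j-g+\tfrac12)W.
\label{eqn:shift-missing}
\end{equation}
For an item whose $y$ is observed in strip $h$,
\begin{equation}
s-s^0=\#\{c\in C:\ c\text{ is at a boundary }j<h\}-(h-\tfrac12)k.
\label{eqn:shift-observed}
\end{equation}
The count includes all of $C_g$ when $g\le h-\frac12-D$, and none of $C_g$ when $g\ge h+\frac12+D$. So \eqref{eqn:shift-observed} is at most $Dk$ in absolute value, while \eqref{eqn:shift-missing} is at most $DW$ in absolute value.

Let $\bar s_h$ be the mean $y$-rank of the $W$ items whose $x$ is observed in strip $h$. Exactly $k$ of them have missing $y$. By \eqref{eqn:theta}, $|\theta_h|/W<m/3\le k/2$. Hence
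\[
|\bar s_h-\nu_h|\le 2Dk+k/2,\qquad\quad |s_b-\nu_g|\le Dk+k/2\quad\text{for }b\in B_g.
\]

Suppose that $D\ge\frac32$. By symmetry, assume that $D$ is attained by some $b\in B_g$ at boundary $j$. If $j=g+(D-\frac12)$, comparison with boundary $j-1$ gives $s_b\ge\bar s_j$. Otherwise $j+1=g-(D-\frac12)$, and comparison with boundary $j+1$ gives $s_b\le\bar s_{j+1}$. In both cases,
\[
(D-\tfrac12)V\le(3D+1)k.
\]
Since $V\ge7k$, this forces $D\le9/8$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Consider any local completion. Let $j_g$ items of $B_g$ be at boundary $g-1$. By sortedness, they are the $j_g$ smallest. Put $\alpha_g=1-2j_g/k\in[-1,1]$, and define $\beta_g$ from $C_g$ in the same way.

We apply \eqref{eqn:shift-missing} and \eqref{eqn:shift-observed} to the $x$-axis. The shift $r-r^0$ is $-W/2$ for the first $j_g$ items of $B_g$, and $W/2$ for the others. It is $-k\alpha_g/2$ for items with $x$ observed in strip $g$, and zero for items with $x$ outside the core. The same holds for $s-s^0$, with $C_g$ and $\beta_g$. Now expand
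\[
\Phi=\langle r^0,s^0\rangle+\langle r-r^0,s^0\rangle+\langle r^0,s-s^0\rangle+\langle r-r^0,s-s^0\rangle.
\]

\emph{Linear terms.} The shifts $r-r^0$ sum to $Wk\alpha_g/2$ over $B_g$, and to $-Wk\alpha_g/2$ over the items with $x$ observed in strip $g$. When computing the joint contribution of these two sets to $\langle r-r^0,s^0\rangle$, we may therefore replace $s^0$ by $s^0-\nu_g$. The strip then contributes $-k\alpha_g\theta_g/2$. The set $B_g$ contributes
\[
W\sum_{i=j_g+1}^k\Big(i-\frac{k+1}2\Big)=\frac W2\,j_g(k-j_g)=\frac{Wk^2}8(1-\alpha_g^2).
\]
The term $\langle r^0,s-s^0\rangle$ is the same with $\beta$ in place of $\alpha$.

\emph{Bilinear term.} Each of $B_g$ and $C_g$ contributes $-Wk^2\alpha_g\beta_g/4$. The edge items of the pair $(g,h)$ contribute $k^3M_{gh}\alpha_g\beta_h/4$. Balancing and padding items have an entry outside the core, and so contribute nothing. Altogether,
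\[
\Phi=\langle r^0,s^0\rangle+\frac{Wk^2}8\sum_g\big(2-\alpha_g^2-\beta_g^2-4\alpha_g\beta_g\big)
+\frac{k^3}4\,\alpha^\top M\beta-\frac k2\sum_g\theta_g(\alpha_g+\beta_g).
\]

\emph{Maximization.} Substitute $p=(\alpha-\beta)/2$ and $q=(\alpha+\beta)/2$, which both lie in $[-1,1]^m$. Since $M$ is symmetric,
\[
\Phi=\langle r^0,s^0\rangle+\frac{Wk^2m}4
+\frac{k^2}4\,p^\top(WI-kM)p-\frac{k^2}4\,q^\top(3WI-kM)q-k\sum_g\theta_gq_g.
\]
Both matrices are positive semidefinite, because $W\ge\Delta k$. So the quadratic term in $q$ is at most zero. The quadratic term in $p$ is convex, and is thus maximized over the cube at some $p\in\{-1,1\}^m$. For such $p$, we have $p^\top Mp=\Delta m-4\,\mathrm{cut}(p)$, where $\mathrm{cut}(p)$ counts the edges whose ends have different signs. By \eqref{eqn:theta}, the last term is at most $kfm^2=k^3/4$ in absolute value.

Put $\Phi_0=\langle r^0,s^0\rangle+Wk^2m/2-\Delta k^3m/4$. Every local completion then satisfies
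\[
\Phi\ \le\ \Phi_0+k^3\big(\maxcut(\Gamma)+\tfrac14\big),
\]
and by Lemma~\ref{lem:local} so does every completion. Conversely, let $p\in\{-1,1\}^m$ describe a maximum cut. The local completion with $\alpha=p$ and $\beta=-p$ has $q=0$, and hence $\Phi=\Phi_0+k^3\maxcut(\Gamma)$.

The theorem follows by taking $\rho_0$ to be the value of \eqref{eqn:def} that corresponds to $\Phi_0$, after undoing the shift of the ranks.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}
\label{app:gen}
\begin{proof}
By negating $y$ and taking a union bound, it suffices to treat the maxima. Let $\chi$ stand for $\tau$ or $\rho$, and put $\eta=\sqrt{(1+\ln(1/\delta))/n}$, so that $1/n\le\eta$. All implied constants are universal.

We use the following form of uniform convergence \cite{Tal}. Over a class of sets whose VC dimension is at most a fixed constant, empirical and true probabilities differ by $O(\eta)$ with probability at least $1-\delta/8$. We apply it only to \emph{rectangles}, meaning products of possibly unbounded intervals, and to rectangles within each of the four types of items.

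\textbf{Continuity.} For distributions $P,Q$ on $\R^2$, let $\|P-Q\|$ be the supremum of $|P(I)-Q(I)|$ over rectangles $I$. Fix all but one draw in either event of \eqref{eqn:pop}. The remaining draw is then required to lie in a rectangle, possibly empty. Replacing $P$ by $Q$ one draw at a time therefore gives
\begin{equation}
|\chi(P)-\chi(Q)|\le36\,\|P-Q\|.
\label{eqn:lip}
\end{equation}
If $P_n$ is the empirical distribution of a completion, the two probabilities in \eqref{eqn:pop} equal $(\binom n2-K)/n^2$ and $\sum_i(r_i-1)(s_i-1)/n^3$. Thus $\chi(P_n)$ is within $O(1/n)$ of the sample coefficient in \eqref{eqn:def}.

\textbf{Lower bound on $\chi^+(S)$.} Fix a population completion whose coefficient is at least $\chi^+(\D)-1/n$. Draw $S$ together with its complete values from this distribution; the law of $S$ is still $\D^n$. Almost surely, these values form a completion of $S$. Uniform convergence and \eqref{eqn:lip} give $\chi^+(S)\ge\chi^+(\D)-O(\eta)$ with the required probability.

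\textbf{Upper bound on $\chi^+(S)$.} Assume that, for each type and each rectangle in its observed coordinates, the empirical and true probabilities differ by $O(\eta)$. By Lemma~\ref{lem:E} and Theorem~\ref{thm:row}, there is an optimal completion in which $B$, $C$ and $E$ are each sorted. Let $P_n$ be its empirical distribution. We construct a population completion $Q$ close to $P_n$, one type at a time.

Type $A$ needs no imputation. If another type does not occur in $S$, then it has probability $O(\eta)$, and we complete it in any way that creates no atoms.

Suppose that type $B$ occurs. Let $p_B$ be its probability, which is almost surely positive, and let $F$ be the continuous distribution function of $Y$ given this type. Let $\widehat F$ and $\widehat U$ be the empirical distribution functions of the $y$-values and the imputed $x$-values in $B$. Choose a continuous distribution function $U$ that is uniformly within $1/|B|$ of $\widehat U$.

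On type $B$, define $X=U^{-1}(F(Y))$, where $U^{-1}$ is the quantile function. This variable has no atoms, and
\begin{align*}
Q(\text{type }B,\,X\le x,\,Y\le y)&=\min\big\{p_BU(x),\ p_BF(y)\big\},\\
P_n(\text{type }B,\,X\le x,\,Y\le y)&=\min\Big\{\tfrac{|B|}n\widehat U(x),\ \tfrac{|B|}n\widehat F(y)\Big\}.
\end{align*}
The second identity holds because $B$ is sorted. Corresponding arguments of the two minima differ by $O(\eta)$, uniformly in $x$ and $y$.

Type $C$ is symmetric. For type $E$, smooth both empirical marginals as above, and apply their quantile functions to a common uniform random variable. The same comparison applies, since $E$ is sorted.

Summing over types, the distribution functions of $Q$ and $P_n$ differ uniformly by $O(\eta)$. Inclusion--exclusion and one-sided limits give $\|Q-P_n\|=O(\eta)$. By \eqref{eqn:lip},
\[
\chi^+(S)\ \le\ \chi(Q)+O(\eta)\ \le\ \chi^+(\D)+O(\eta).\qedhere
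\]
\end{proof}

\end{document}
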